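# Mixed Dual RL: Convergence and Hardness between the Semi-Gradient and the Full Gradient

Claude

*Autonomous unpublished manuscript*

## Abstract

Dual reinforcement learning (RL) trains a value function on a convex objective, `dual-V`, using either its full gradient or its semi-gradient. With a lookup table, both rules converge from every initialization. We ask what happens to the mixture that gives weight $\eta\in(0,1)$ to the full gradient. For deterministic transitions, and for the single-sample loss in any MDP, we prove global convergence. The reason is that the mixture is nonexpansive in $\ell_p$ with $p=2+\log\eta/\log\gamma$, where $\gamma$ is the discount factor. With stochastic transitions, mixing can destroy convergence: even Baird's residual algorithm can diverge on a lookup table, for every fixed $\eta$. For `dual-V` with the KL divergence we find an asymptotically sharp threshold. If $\eta\ge\gamma$, the fixed point is unique, stable and computable in polynomial time. If $\eta\le\gamma^{1+o(1)}$ as $\gamma\to1$, the update can fail to converge, and approximate fixed points are PPAD-hard to find. With the $\chi^2$ divergence these failures occur for every $\eta$ and $\gamma$.

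## 1 Introduction

Sikchi et al. (2024) derive many RL and imitation algorithms from the dual of one regularized linear program. Their classification records whether each algorithm uses the *full gradient*, which differentiates through the next state, or the *semi-gradient*, which does not. On `dual-V`, the first choice gives OptiDICE (Lee et al., 2021). The second gives XQL (Garg et al., 2023) and underlies $f$-DVL.

The two rules converge for different reasons. The full gradient descends a convex function, while the semi-gradient follows a contraction in the maximum norm. Neither argument applies to their average. This work asks: *is dual RL still well behaved between the two update rules?*

Our *first* contribution is a positive answer for deterministic transitions. Each mixture is nonexpansive in its own $\ell_p$ norm, and $p$ runs from $2$ to $\infty$ as the update moves from the full gradient to the semi-gradient. This yields uniqueness, global convergence and a geometric rate.

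*Second*, we show that stochastic transitions change the answer, already in policy evaluation. Every fixed proper mixture of tabular TD and tabular residual gradient diverges on some off-policy problem.

*Third*, we determine how much mixing `dual-V` tolerates. With KL, the semi-gradient can safely receive weight $1-\gamma$, and asymptotically no more. At $\gamma=0.99$, the fixed point is always stable for $\eta\ge0.99$ and can be unstable for every $\eta\le0.97$. With $\chi^2$, no proper mixture is safe.

| Transitions | Weight $\eta\in(0,1)$ | Fixed points | Dynamics | Computation |
|---|---|---|---|---|
| Deterministic or single-sample | all | one | globally convergent | polynomial (KL, $\chi^2$) |
| Stochastic, KL | $\eta\ge\gamma$ | one | locally stable | polynomial |
| Stochastic, KL | $\eta\le\gamma^{1+o(1)}$ | exponentially many | nonconvergent | PPAD-hard |
| Stochastic, $\chi^2$ | all | exponentially many | nonconvergent | PPAD-hard |

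*Table 1: Worst-case behavior of the mixed update with a lookup table.*

## 2 Related Work

**Update Rules for Dual RL.** The duality framework is due to Nachum and Dai (2020). The closest work to ours is ODICE (Mao et al., 2024), which adds a projected next-state gradient, with weight $\eta$, to the semi-gradient. Its Theorem 2 gives a condition under which one step decreases the loss of the sampled transition. It does not establish convergence of the iterates. Kim et al. (2025) show that the semi-gradient learns a policy correction in place of a visitation correction, and that ODICE learns something in between. Proposition 1 below is a form of that observation. We study uniqueness, stability and complexity.

**Residual Algorithms.** Mixing the two gradients goes back to Baird (1995), who adapts the weight to keep a descent direction. Fixed weights are used in deep RL (Zhang et al., 2020). We know of no earlier tabular counterexample for a fixed weight. The Jensen step in our Theorem 3 follows Tsitsiklis and Van Roy (1997). Hallak et al. (2016) use its version for $\beta$-discounted weights with $\beta>\gamma^2$ to analyze emphatic TD.

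**Equilibrium Computation.** Our fixed points resemble stationary mean-field equilibria, which are PPAD-hard to compute for general couplings (Yardim et al., 2024). Here the coupling is a fixed monotone penalty, and hardness comes from a mismatch of discount factors. We reduce from Pure-Circuit (Deligkas et al., 2022), using threshold gates as in Papadimitriou and Peng (2021).

## 3 Preliminaries

We consider a finite MDP with states $\mathcal S$, kernel $P$, rewards $r\in[0,1]$, initial distribution $d_0$, discount $\gamma\in(0,1)$ and horizon $H=1/(1-\gamma)$. Action sets may depend on the state. For a measure $m$ on state-action pairs, write
$$m(s)=\sum_a m(s,a),\qquad (P^\top m)(s)=\sum_{s',a'}P(s|s',a')\,m(s',a').$$
The offline distribution $d^O$ is the visitation distribution of a behavior policy, so $d^O(s)=(1-\gamma)d_0(s)+\gamma(P^\top d^O)(s)$. We assume $d_{\min}=\min_{s,a}d^O(s,a)>0$.

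### 3.1 Dual-V and Its Two Update Rules

The generator $f$ is strictly convex, superlinear and differentiable on $(0,\infty)$, with $f(1)=f'(1)=0$. Let $f^*_+(y)=\sup_{x\ge0}\{xy-f(x)\}$, which Sikchi et al. denote $f_p^*$, and let $\psi=(f_+^*)'$. The function $\psi$ is continuous, rises from $0$ to $\infty$, and is strictly increasing where positive. The main examples are
$$\text{KL: }\ \psi(y)=e^y,\qquad\qquad \chi^2:\ \ \psi(y)=(1+y/2)_+ .$$
With $\delta_V(s,a)=r(s,a)+\gamma PV(s,a)-V(s)$ and temperature $\alpha>0$, `dual-V` is
$$\min_V\ (1-\gamma)\,\mathbb E_{d_0}[V]+\alpha\,\mathbb E_{d^O}\big[f_+^*(\delta_V/\alpha)\big].$$
Set $m_V=d^O\psi(\delta_V/\alpha)$. The extracted policy is $\pi_V(a|s)\propto m_V(s,a)$. The full gradient and the semi-gradient are
$$G_1(V)(s)=(1-\gamma)d_0(s)+\gamma(P^\top m_V)(s)-m_V(s),\qquad G_0(V)(s)=d^O(s)-m_V(s).$$
As in XQL and $f$-DVL, $G_0$ stops the gradient through $PV$ and uses $d^O$ in the linear term.

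## 4 A Unified Perspective through Two Discount Factors

For $0<\eta<1$, the **mixed gradient** $G_\eta=\eta G_1+(1-\eta)G_0$ equals
$$G_\eta(V)(s)=\sigma(s)+\beta(P^\top m_V)(s)-m_V(s),\tag{1}$$
where $\beta=\eta\gamma$ and $\sigma=\eta(1-\gamma)d_0+(1-\eta)d^O$. We study the *flow* $\dot V=-G_\eta(V)$ and the iteration $V\leftarrow V-\tau G_\eta(V)$. A *fixed point* is a zero of $G_\eta$. Proofs are in the appendix.

**Proposition 1.** *$V$ is a fixed point if and only if $m_V$ is the visitation distribution of $\pi_V$ with discount $\beta$ and initial distribution $\sigma/(1-\beta)$. A fixed point exists. Every fixed point satisfies $\|V\|_\infty\le H(1+\alpha B_f)$, where $B_f=\max\{|f'(1-\eta)|,\,f'(1/d_{\min})\}$.*

By construction, $\delta_V\le\alpha f'(m_V/d^O)$, with equality where $m_V>0$. Thus $\pi_V$ is optimal at discount $\gamma$ for the reward $r-\alpha f'(m_V/d^O)$, while the penalty measures visitation at discount $\beta$. The remaining sections examine this mismatch.

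## 5 Deterministic Transitions: An $\ell_p$ Geometry

**Theorem 1.** *Suppose that transitions are deterministic, and let $p=2+\log\eta/\log\gamma$.*

*(a) For every $f$, the fixed point $V^*$ is unique. The $\ell_p$ distance between two trajectories of the flow never increases, and every trajectory converges to $V^*$.*

*(b) If $\psi$ is $L$-Lipschitz and $\tau\le\alpha/(2L)$, the iteration is nonexpansive in $\ell_p$.*

*(c) Take $\chi^2$ with $L=1/2$. Alternatively, take KL with $e^y$ continued along its tangent above the value $L=1/d_{\min}$, which leaves $V^*$ unchanged. For $\tau=\alpha/(2L)$ and $R=\|V_0-V^*\|_p$,*
$$\|V_k-V^*\|_p^p\le R^p\Big(1-\frac{c\,\alpha\,d_{\min}}{L\,|\mathcal S|\,(\alpha+R)}\Big)^k,\qquad c=c(\gamma,\eta)>0.$$

*(d) For $\chi^2$, no other exponent in $(1,\infty)$ makes the flow nonexpansive on all deterministic MDPs.*

The exponent solves $\gamma^{p-1}=\beta$. The map $\varphi(x)=\operatorname{sign}(x)|x|^{p-1}$ therefore converts one discount into the other: $\beta\varphi(x)=\varphi(\gamma x)$.

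**Consequence for the single-sample loss.** Implementations often replace $PV(s,a)$ inside $f^*_+$ by a sampled $V(s')$. This is `dual-V` for a deterministic MDP whose actions are the pairs $(a,s')$, with weights $d^O(s,a)P(s'|s,a)$. So Theorem 1 covers the expected single-sample update in *every* MDP.

**Consequence for ODICE.** Part (a) needs only $\sigma>0$ in (1). With a lookup table and no self-transitions, the ODICE projection does nothing. Without target lag, its expected update is then proportional to (1) with $\sigma\propto d^O$. Its flow therefore converges globally for every $\eta\in(0,1)$.

## 6 Stochastic Transitions: A Threshold at $\eta\approx\gamma$

The map $\varphi$ does not commute with expectations, and the conclusion of Theorem 1 fails even for linear updates. For a Markov chain with a positive diagonal weight matrix $D$, Baird's residual algorithm with exact expectations is
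$$V\leftarrow V+\tau\,(I-\eta\gamma P)^\top D\,(r+\gamma PV-V).\tag{2}$$
For small $\tau$ it converges at $\eta=0$ and at $\eta=1$, whatever $D$ is.

**Theorem 2.** *For all $\gamma,\eta\in(0,1)$ there are $P$ and $D$ such that, for every $\tau>0$, iteration (2) diverges exponentially from almost every initialization.*

### 6.1 A Safe Range for KL

For KL, the Jacobian of $G_\eta$ is weighted by $m_V$ itself. At a fixed point these weights form a visitation distribution, which gives some protection.

**Theorem 3.** *Take KL and $\gamma\le\eta<1$. In every MDP the fixed point $V^*$ is unique and locally exponentially stable.*

*Moreover, let $G^t$ be the mixed gradient for the reward $tr$, and put $\mu=(1-\eta)^2d_{\min}/4$. Starting from $V_0=0$, run*
$$V_j=V_{j-1}-\tfrac{\alpha\mu}{64}\,G^{j/K}(V_{j-1}),\qquad j=1,\dots,K.$$
*If $\varepsilon\le\alpha\mu/5$ and $K\ge256/(\mu^3\varepsilon)$, then $\|V_K-V^*\|_2\le\varepsilon$.*

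### 6.2 Instability and Hardness outside the Safe Range

The following condition nearly complements $\eta\ge\gamma$:
$$H\ge10^{10}\quad\text{and}\quad 0<\eta\le\gamma^{\,1+50/\log H}.\tag{$\star$}$$

**Theorem 4.** *Fix $\gamma,\eta\in(0,1)$. Take either KL under $(\star)$, or $\chi^2$ with no further condition.*

*(a) There are an MDP and a temperature for which the fixed point is unique and linearly unstable. The flow then fails to converge from almost every initialization. For KL this also holds when $\gamma=0.99$ and $\eta\le0.97$.*

*(b) There are MDPs with $2^{\Omega(|\mathcal S|)}$ fixed points, all with different policies.*

*(c) If $\gamma,\eta$ are rational, there are constants $\alpha,c>0$ such that finding $V$ with $\|G_\eta(V)\|_\infty\le c/|\mathcal S|$ is PPAD-hard. This holds with at most three actions per state and $d_{\min}\ge c/|\mathcal S|$.*

For fixed $\gamma$ and $\eta$, Theorems 1(c) and 3 solve the problem in (c) in polynomial time within their respective ranges. For KL, stability and uniqueness thus both break down at
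$$1-\eta=(1+o(1))(1-\gamma),$$
and so does tractability unless PPAD is solvable in polynomial time.

**Intuition.** Suppose an action reaches a state after a delay of $k$ steps. It feels that state's penalty with weight $\gamma^k$, but adds only $\beta^k$ to its visitation. It can therefore read the state almost without disturbing it, which is enough to build circuits. For KL, the penalties along the delay must be diluted by extra mass. This costs a second factor $\gamma^k$ and leads to the condition $\beta<\gamma^2$.

*Remark.* For $\chi^2$, the failure comes from the nonnegativity constraint that distinguishes $f^*_+$ from the unconstrained conjugate. Without it, $G_\eta$ is affine and strongly monotone for every $\eta$ (Appendix D).

## 7 Conclusion

The semi-gradient and the full gradient of `dual-V` can be mixed freely when transitions are deterministic, because each mixture has its own $\ell_p$ geometry. With exact expectations over stochastic transitions, KL tolerates a semi-gradient weight of about $1-\gamma$, and $\chi^2$ tolerates none. Removing the single-sample bias can thus turn a convergent method into one whose fixed points are hard to compute.

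# Appendix

## A Limitations

We analyze expected updates with a lookup table and report no experiments. The negative results are worst-case statements. Theorem 3 proves local stability and convergence of an annealed iteration, but not global convergence of the plain flow. The constants in $(\star)$ are not optimized, and we do not determine the exact threshold at a fixed $\gamma$. Total variation and the surrogate losses of $f$-DVL fall outside our assumptions on $f$.

## B Proof of Proposition 1

Since $\sum_s\sigma(s)=1-\beta$, the equation $G_\eta(V)=0$ is the Bellman flow equation at discount $\beta$. This proves the first claim.

Let $\mathcal X=\{x\ge\sigma:\sum_sx(s)=1\}$. Given $V$ and $x\in\mathcal X$, put $Q=r+\gamma PV$. Define $V'(s)$ as the unique solution of
$$\sum_a m'(s,a)=x(s),\qquad m'(s,a)=d^O(s,a)\,\psi\big((Q(s,a)-V'(s))/\alpha\big).$$
It depends continuously on $(V,x)$. As $(1-\eta)d^O(s)\le x(s)\le1$, some action has $m'/d^O\in[1-\eta,\,1/d_{\min}]$. Hence
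$$|V'(s)|\le1+\gamma\|V\|_\infty+\alpha B_f.$$
Also $x'=\sigma+\beta P^\top m'$ lies in $\mathcal X$. So $(V,x)\mapsto(V',x')$ maps $\{\|V\|_\infty\le H(1+\alpha B_f)\}\times\mathcal X$ into itself. Brouwer's theorem gives a fixed point of this map, which is a zero of $G_\eta$. The same estimate bounds every zero. ∎

## C Proof of Theorem 1

Write $s'$ for the successor of $(s,a)$, and let $h=V-V'$.

**(a)** Using $\beta\varphi(x)=\varphi(\gamma x)$,
$$\langle G_\eta(V)-G_\eta(V'),\varphi(h)\rangle=\sum_{s,a}(m_V-m_{V'})(s,a)\,\big[\varphi(\gamma h(s'))-\varphi(h(s))\big].\tag{3}$$
Both factors have the weak sign of $\gamma h(s')-h(s)=(\delta_V-\delta_{V'})(s,a)$, so every term is nonnegative. Along the flow, $\frac{d}{dt}\|h\|_p^p$ equals $-p$ times (3). This proves nonexpansiveness.

Now let $V'=V^*$ be a fixed point and $h\ne0$. Choose $s$ maximizing $|h|$. Since $m_{V^*}(s)\ge\sigma(s)$, some action satisfies
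$$\psi(\delta_{V^*}(s,a)/\alpha)\ge1-\eta.\tag{4}$$
For this pair $\gamma h(s')\ne h(s)$, and $\psi$ is strictly increasing where positive. Its term in (3) is therefore positive. Thus $\|V-V^*\|_p^p$ is a strict, coercive Lyapunov function, which gives uniqueness and global convergence.

**(b)** For $e=(s,a)$, define
$$\Pi_eh=h-\frac{h(s)-\gamma h(s')}{1+\beta\gamma}\,(\mathbf 1_s-\beta\mathbf 1_{s'}).$$
If $s'=s$, this multiplies $h(s)$ by $(\beta+\gamma)/(1+\beta\gamma)\in(0,1)$. Otherwise it sends $(x,y)=(h(s),h(s'))$ to $\frac{\beta x+y}{1+\beta\gamma}(\gamma,1)$. Since $\gamma^p=\beta\gamma=\beta^{p/(p-1)}$, Hölder's inequality gives
$$\Big\|\frac{\beta x+y}{1+\beta\gamma}(\gamma,1)\Big\|_p^p=\frac{|\beta x+y|^p}{(1+\beta\gamma)^{p-1}}\le|x|^p+|y|^p,\tag{5}$$
with equality only if $x=\gamma y$. So $\Pi_e$ is nonexpansive.

Let $\kappa_e\in[0,L]$ be the secant slope of $\psi$ between $\delta_V(e)/\alpha$ and $\delta_{V'}(e)/\alpha$, taken to be zero if they coincide. After one iteration the difference becomes
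$$\sum_ed^O(e)\big[(1-t_e)h+t_e\Pi_eh\big],\qquad t_e=\tau\kappa_e(1+\beta\gamma)/\alpha\in[0,1].\tag{6}$$
This is a convex combination of vectors of norm at most $\|h\|_p$.

**(c)** Fixed points have $m_V/d^O\le1/d_{\min}$, so the continuation of $e^y$ does not change $V^*$. Take $V'=V^*$ and the pair $e$ from (4). Inequality (5) is strict on the compact set $|y|\le|x|=1$. Hence, for some $c_0(\gamma,\eta)>0$ that also covers the case $s'=s$,
$$\|\Pi_eh\|_p^p\le\|h\|_p^p-c_0\|h\|_\infty^p\le(1-c_0/|\mathcal S|)\,\|h\|_p^p.$$
By (b), the two arguments of $\psi$ differ by at most $\ell=2R/\alpha$. For $\chi^2$, (4) gives $\kappa_e\ge\min\{1/2,(1-\eta)/\ell\}$. For KL, convexity of $\psi$ gives $\kappa_e\ge(1-\eta)(1-e^{-\ell})/\ell$. In both cases $\kappa_e\ge(1-\eta)/(2+\ell)$, so
$$t_e\ge\frac{(1-\eta)\alpha}{4L(\alpha+R)}.$$
Applying convexity of $\|\cdot\|_p^p$ to (6) gives the rate.

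**(d)** Take the two-state chain $s\to s'\to s'$. Consider a region where $\psi$ is positive on the first transition and zero on the loop. For an exponent $q$ and $h=(x,y)>0$, the left side of (3) is a positive multiple of $(x-\gamma y)(x^{q-1}-\beta y^{q-1})$. This takes negative values unless $\gamma^{q-1}=\beta$. ∎

## D Proof of Theorem 3

Let $J$ be the Jacobian of $G_\eta$ at $V$. With $x=h(s)$ and $y=Ph(s,a)$,
$$\alpha\langle h,Jh\rangle=\sum_{s,a}m_V(x-\beta y)(x-\gamma y)=\sum_{s,a}m_V\Big[\tfrac{1+\eta}2(x-\gamma y)^2+\tfrac{1-\eta}2(x^2-\gamma^2y^2)\Big].$$
Jensen's inequality and $\gamma^2\le\beta$ give $\gamma^2\sum m_Vy^2\le\sum_s\beta(P^\top m_V)(s)h(s)^2$. By (1),
$$\alpha\langle h,Jh\rangle\ge\tfrac{1+\eta}2\sum_{s,a}m_V(x-\gamma y)^2+\tfrac{1-\eta}2\sum_s\big(\sigma-G_\eta(V)\big)(s)\,h(s)^2.\tag{7}$$
The first sum is positive for $h\ne0$, as one sees at a state maximizing $|h|$. So the symmetric part of $J$ is positive definite at every fixed point. This proves stability.

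**Uniqueness.** Keep $\sigma$ fixed and replace $\beta$ in (1) by $\eta'\gamma$, for $\eta'\in[\eta,1]$. Every zero has $\sigma(s)\le m_V(s)\le H$, so the zeros are uniformly bounded as in Appendix B. They are nondegenerate by (7) with $\eta'$ in place of $\eta$. By compactness and the implicit function theorem, their number does not depend on $\eta'$. At $\eta'=1$ the field is the gradient of a strictly convex function, so that number is at most one.

**Computation.** Let $V^t$ be the zero of $G^t$. Then $V^0=0$, and each $m_{V^t}$ has total mass one. Put $\sigma_*=(1-\eta)d_{\min}\le\min_s\sigma(s)$, and consider the ball
$$\|V-V^t\|_2\le\alpha\sigma_*/20.$$
In this ball $\|G^t(V)\|_\infty\le\|m_V-m_{V^t}\|_1\le e^{\sigma_*/10}-1\le\sigma_*/5$. Hence (7) gives $\langle h,Jh\rangle\ge(\mu/\alpha)\|h\|_2^2$ there. Also $\|J\|_2\le8/\alpha$, since $m_V$ has mass at most two. One step of size $\alpha\mu/64$ therefore multiplies the distance to $V^t$ by at most $\sqrt{1-\mu^2/64}\le1-\mu^2/128$.

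At $V^t$ we have $\|\partial_tG^t\|_2\le2/\alpha$, so $\|dV^t/dt\|_2\le2/\mu$. Let $E_j=\|V_{j-1}-V^{j/K}\|_2$. Then $E_1\le2/(\mu K)$, and inside the ball
$$E_{j+1}\le(1-\mu^2/128)E_j+2/(\mu K).$$
By induction $E_j\le256/(\mu^3K)\le\varepsilon\le\alpha\sigma_*/20$ for all $j$. The last step only reduces the error. ∎

For the remark in Section 6, take $\psi(y)=1+y/2$. The weights $m_V$ in the Jacobian become $d^O/2$. Since $\gamma(P^\top d^O)(s)\le d^O(s)$, the same identity gives $\alpha\langle h,Jh\rangle\ge\frac14(1-\eta)(1-\gamma)\sum_sd^O(s)h(s)^2$.

## E Realizing Arbitrary Weights by a Behavior Policy

Our counterexamples are easier to describe when weights and sources can be chosen freely. A *network* has a kernel $P$, real rewards, weights $D(s,a)>0$ and sources $\sigma(s)\ge0$. For a value vector $W$, its masses and residual are
$$m=D\,\psi_0(\delta_W),\qquad F(W)(s)=\sigma(s)+\beta(P^\top m)(s)-m(s).$$
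Here $\psi_0(y)=e^y$ for KL and $\psi_0(y)=y_+$ for $\chi^2$. For $C\ge2$, call the network *$C$-bounded* if:

- each state has at most two actions, and $\sum_eP(s|e)\le C$ for each $s$;
- all weights and sources lie in $[1/C,C]$, and $|r|\le C$;
- every $m\ge0$ with $m(s)\le\sigma(s)+1+\beta(P^\top m)(s)$ for all $s$ satisfies $m\le C$.

**Construction.** At each state $s$, add an action *quit* with reward $-T$. It leads to a new absorbing state $\bar s$ with reward zero. With $\zeta=1/(4C^3)$, put $d^O=\zeta D$ on the original actions, and set
$$d^O(s)=\sigma(s)+\beta\zeta(P^\top D)(s),\qquad(1-\gamma)d_0(s)=\sigma(s)-(\gamma-\beta)\zeta(P^\top D)(s).$$
Give *quit* the remainder of $d^O(s)$. This remainder and $(1-\gamma)d_0(s)$ are both at least $1/(2C)$. Set $d_0(\bar s)=0$ and $d^O(\bar s)=\gamma H\,d^O(s,\text{quit})$. Then $d^O$ satisfies the flow equation at discount $\gamma$, and $\eta(1-\gamma)d_0+(1-\eta)d^O=\sigma$ on the original states.

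For KL, take $\alpha=1$ and $V=W+H\log\zeta$. For $\chi^2$, take $\alpha=\zeta/2$ and $V=W+H\zeta$. In both cases $m_V=D\psi_0(\delta_W)$ on the original actions, so
$$G_\eta(V)(s)=F(W)(s)-m_V(s,\text{quit}).\tag{8}$$

Two rescalings put this instance in the form of Section 3. Dividing $d^O$ and $d_0$ by their common mass, which is $\Theta(|\mathcal S|)$, divides $G_\eta$ by that mass. An affine change of rewards into $[0,1]$, with the matching change of $V$ and $\alpha$, leaves $m_V$ unchanged. We work before these rescalings.

**Lemma 1.** *For every $\varepsilon>0$ there are $\varepsilon'>0$ and $T_0$, depending only on $C,\gamma,\eta,\varepsilon$, with the following property. If $T\ge T_0$ and $\|G_\eta(V)\|_\infty\le\varepsilon'$, then every quit mass is at most $\varepsilon/2$, and $\|F(W)\|_\infty\le\varepsilon$. This remains true if rewards of original actions are raised.*

*Proof.* Take $\varepsilon'\le\min\{1,\varepsilon/2,(1-\eta)\gamma H/(4C)\}$. The original masses are then at most $C$, so $\delta_W\le C^2$ on original actions. At the original state minimizing $W$, this and $r\ge-C$ give $\min W\ge-H(C+C^2)$.

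At an added state, $(1-\beta)m_V(\bar s)\ge(1-\eta)d^O(\bar s)-\varepsilon'$. Hence $\psi(-(1-\gamma)V(\bar s)/\alpha)\ge(1-\eta)/2$, which bounds $V(\bar s)$ from above.

Neither bound depends on $T$, so $\delta_V(s,\text{quit})\le-T+O(1)$. Choose $T_0$ large and use (8). ∎

Under $(\star)$ we will use the least integer $k$ with $\gamma^{k-1}\le H^{-1/2}$. It satisfies
$$H\gamma^{k+1}\ge\gamma^3\sqrt H\ge8\cdot10^4,\qquad(\eta/\gamma)^{k-1}\le e^{-25}.\tag{9}$$

## F Proofs of Theorems 2 and 4(a)

**The chain.** Take states $u_\pm$, $b^1_\pm,\dots,b^k_\pm$ and $z_\pm$. The states $z_\pm$ are absorbing, and $b^1_\pm\to\dots\to b^k_\pm\to z_\pm$. From $u_\pm$, move to $z_\pm$ with probability $\rho$ and to $b^1_\mp$ otherwise. Let the weights $D$ be the same for both signs, and put
$$J_D=(I-\beta P)^\top D(I-\gamma P).$$
By symmetry, $w=\mathbf 1_{u_+}-\mathbf 1_{u_-}$ is an eigenvector of the $\{u_+,u_-\}$ block of $J_D^{-1}$. Its eigenvalue is $\lambda=\frac12\sum_s\nu_\gamma(s)\nu_\beta(s)/D(s)$, where $\nu_x=(I-xP^\top)^{-1}w$. Explicitly,
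$$\lambda=\frac1{D(u)}+(1-\rho)^2\sum_{j=1}^k\frac{(\beta\gamma)^j}{D(b^j)}+\frac{\beta\gamma\,(\rho-(1-\rho)\gamma^k)(\rho-(1-\rho)\beta^k)}{(1-\gamma)(1-\beta)D(z)}.\tag{10}$$

Suppose $\lambda<0$. Split each of $u_\pm$ into $K$ copies of weight $D(u)/K$. On vectors that are constant across copies, the new matrix acts as $\Lambda J_D$. Here $\Lambda$ is diagonal, equal to $1/K$ at $u_\pm$ and $1$ elsewhere. As $K\to\infty$, the matrix $K^{-1}(\Lambda J_D)^{-1}$ tends to $J_D^{-1}$ times the coordinate projection onto $\{u_+,u_-\}$. This limit has eigenvalue $\lambda$. So for large $K$, the matrix of the split chain has an eigenvalue with negative real part.

**Free weights.** Take $k=1$ and $\beta<\rho/(1-\rho)<\gamma$. The last term of (10) is negative, and it dominates when $D(z)$ is small. The error in (2) is multiplied at each step by $I-\tau J_D$. For the split chain this has spectral radius above one for every $\tau>0$, which proves Theorem 2.

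For $\chi^2$, make the split chain a network with weights $D$, unit sources and zero rewards. The equation $F=0$ determines the positive masses, and hence $W$. The Jacobian there is $J_D$.

**Weights for KL.** We now need $\sigma=(I-\beta P^\top)D>0$. With zero rewards, the unique zero of $F$ is then $W=0$, with Jacobian $J_D$. For $M\ge1$, take
$$D(u)=1,\qquad D(b^j)=M\beta^j,\qquad(1-\beta)D(z)=\beta(\rho+M\beta^k).$$
These weights give $\sigma\ge0$, and (10) becomes
$$\lambda=1+\gamma H\left[\frac{(1-\rho)^2(1-\gamma^k)}M-\big((1-\rho)\gamma^k-\rho\big)\frac{\rho-(1-\rho)\beta^k}{\rho+M\beta^k}\right].$$

- Under $(\star)$, take $k$ from (9), $\rho=\gamma^k/4$ and $M=16/\gamma^k$. Then $M\beta^k\le\rho/4$, so the bracket is at most $\gamma^k(1/16-3/10)$. By (9), $\lambda<0$.
- For $\gamma=0.99$ and $\eta\le0.97$, take $k=200$, $\rho=0.03$ and $M=40$. Then $0.133<\gamma^k<0.135$ and $\beta^k<0.00031$. So $\lambda<1+99(0.021-0.069)<0$.

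Adding a small multiple of $(I-\beta P^\top)^{-1}\mathbf 1$ to $D$ makes all sources positive and keeps $\lambda<0$. Splitting preserves their positivity.

**From the network to the MDP.** Either network is $C$-bounded for some $C$. Apply Appendix E and let $T\to\infty$. By Lemma 1, the quit masses tend to zero uniformly over fixed points. The remaining masses, and hence the values, are continuous functions of the quit masses. So all fixed points tend to the unique zero of the field obtained by deleting the quit masses.

At that zero the Jacobian is block diagonal, with blocks $J_D$ and a positive diagonal matrix. It is invertible, and the fields converge in $C^1$ nearby. For large $T$ there is therefore exactly one fixed point, and it is linearly unstable.

A convergent trajectory must converge to this point. By the center-stable manifold theorem, it eventually lies in a fixed local manifold of positive codimension. The time-$n$ maps of the flow are locally bi-Lipschitz, so the initial values of such trajectories form a null set. ∎

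## G Proof of Theorem 4(b) and (c)

### G.1 Threshold Gates

A Pure-Circuit instance asks for values in $\{0,1,\bot\}$ on nodes, each of which is the output of exactly one gate. The constraints are:

- NOT negates a Boolean input.
- NOR outputs $1$ if both inputs are $0$, and outputs $0$ if some input is $1$.
- PURIFY has two outputs. At least one is Boolean, and both copy a Boolean input.

The problem is PPAD-complete even when each node is the input of exactly one gate (Deligkas et al., 2022, Corollary 2.3).

We encode it by vertices $v$ with input sets $N(v)$, thresholds $\theta_v$ and values $x_v\ge0$. Writing $S_v=\sum_{v'\in N(v)}x_{v'}$, we require
$$S_v\le\theta_v-0.1\ \Rightarrow\ x_v\ge0.9,\qquad S_v\ge\theta_v+0.1\ \Rightarrow\ x_v\le0.1.\tag{11}$$
Read $x\le0.1$ as $0$, $x\ge0.9$ as $1$, and anything else as $\bot$. Threshold $0.5$ implements NOT and NOR. For PURIFY, negate the input and feed the result to two vertices with thresholds $0.3$ and $0.7$. The negated value is at least $0.4$ or at most $0.6$, so one output is Boolean. Boolean inputs are copied. All in-degrees and out-degrees are at most two.

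### G.2 The Network

Put
$$\xi=\tfrac1{200},\qquad\rho=\xi\gamma^k,\qquad t=\xi\kappa\gamma^{k+1},\qquad\Gamma=\tfrac12(1-\rho)\gamma^{k+1}H\kappa.$$
We choose $k$, $\kappa$ and $M\ge1$ so that
$$2M\beta^{k-1}\le\xi\rho,\qquad\Gamma\ge100.\tag{12}$$

- For KL, take $\kappa=\xi$, $M=1/t$ and $k$ from (9). The first condition reads $2(\eta/\gamma)^{k-1}\le\xi^4\gamma^3$, and both follow from (9).
- For $\chi^2$, take $\kappa=400/\gamma^{k+1}$ and $M=1$. The second condition is immediate. The first reads $2\eta^{k-1}\le\xi^2\gamma$, which holds for large $k$.

Each vertex $v$ receives the following states.

| State | Source | Transitions |
|---|---|---|
| $U_v$ | $1$ | *on*: to $X_v$ with probability $\rho$, otherwise to $B_v^1$; *off*: to $Z_v$ |
| $B_v^1,\dots,B_v^k$ | $M$ at $B_v^1$, otherwise $0$ | along the line; from $B_v^k$ to each $X_{v'}$, $v'\in N(v)$, with probability $\frac12$, and otherwise to $Z_v$ |
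| $X_v$ | $\beta\rho/\xi$ | absorbing |
| $Z_v$ | $2M$ | absorbing |

Both actions at $U_v$ have weight one. The reward is $\Gamma\theta_v$ for *on* and zero for *off*. For the other states, define nominal masses
$$\bar m(B^j_v)=M\beta^{j-1},\qquad\bar m(X_v)=\frac{\beta\rho}{\xi(1-\beta)},\qquad\bar m(Z_v)=\frac{2M}{1-\beta}.$$
For KL, these states have weight $\bar m$ and reward zero. For $\chi^2$, the $B$ and $Z$ states have weight $\bar m/t$ and reward $t$, while $X_v$ has weight $\xi\bar m/\kappa$ and reward $\kappa/\xi$.

### G.3 Approximate Zeros Satisfy the Gates

First suppose $F(W)=0$, and let $x_v=m(U_v,\text{on})\in[0,1]$. The flow equations and (12) give
$$m(B^j_v)=\beta^{j-1}\big(M+\beta(1-\rho)x_v\big),\qquad(1-\beta)m(Z_v)\in[2M,\,2M+2],$$
$$(1-\beta)m(X_v)=\beta\rho\,(1/\xi+y_v),\qquad 0\le y_v-x_v\le2M\beta^{k-1}/\rho\le\xi.$$
The difference $y_v-x_v$ comes from the at most two lines that enter $X_v$. Thus $m/\bar m\in[1,1+1/M]$ at the $B$ and $Z$ states, and $m/\bar m=1+\xi y_v$ at $X_v$.

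At a single-action state define the penalty $g=\gamma PW-W=\delta_W-r$. Then $W(s)=-\mathbb E_s\sum_{j\ge0}\gamma^jg(s_j)$. For both divergences, $g\in[0,t]$ at the $B$ and $Z$ states. At $X_v$, the penalty is $\log(1+\xi y_v)$ for KL and $\kappa y_v$ for $\chi^2$. In either case
$$g(X_v)=\kappa(x_v+e_v),\qquad|e_v|\le\xi.$$

The advantage of *on* over *off* is
$$\Delta_v=\Gamma\theta_v+\gamma\rho W(X_v)+\gamma(1-\rho)W(B_v^1)-\gamma W(Z_v).$$
The states $X_{v'}$ reached through the line contribute $-\Gamma\sum_{v'\in N(v)}(x_{v'}+e_{v'})$. The $B$ and $Z$ penalties contribute at most $Ht$ in absolute value. The term $\gamma\rho W(X_v)$ is at most $Ht(1+\xi)$ in absolute value. Since $Ht=2\xi\Gamma/(1-\rho)$,
$$|\Delta_v/\Gamma-(\theta_v-S_v)|\le7\xi=0.035.$$

Now suppose only that $\|F(W)\|_\infty\le\varepsilon$. The mass relations hold up to $O(\varepsilon)$. So do the penalty relations, because the nominal masses are positive constants. The implied constants depend only on $\gamma$ and $\eta$. For a small enough constant $\varepsilon$,
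$$|\Delta_v/\Gamma-(\theta_v-S_v)|\le0.05.\tag{13}$$

The two masses at $U_v$ sum to $1\pm\varepsilon$. For KL their ratio is $e^{\Delta_v}$. For $\chi^2$ the smaller one vanishes once $|\Delta_v|>1+\varepsilon$. Hence
$$\Delta_v\ge4\ \Rightarrow\ x_v\ge0.95,\qquad\Delta_v\le-4\ \Rightarrow\ x_v\le0.05.\tag{14}$$
Since $\Gamma\ge100$, (13) and (14) imply (11), even after rounding each $x_v$ to three decimals.

### G.4 Hardness

Raise the zero sources to $\varepsilon/2$, which changes $F$ by at most $\varepsilon/2$. The network has bounded in-degree and bounded depth, and its only cycles are self-loops. It is therefore $C$-bounded for some $C=C(\gamma,\eta)$.

Apply Lemma 1 with tolerance $\varepsilon/2$, and rescale as in Appendix E. The resulting MDP has linear size, at most three actions per state, constant temperature and $d_{\min}=\Omega(1/|\mathcal S|)$. Its data can be taken rational when $\gamma$ and $\eta$ are. For small enough $c$, any $V$ with $\|G_\eta(V)\|_\infty\le c/|\mathcal S|$ yields a solution of (11), and hence of the Pure-Circuit instance. This proves (c).

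### G.5 Exponentially Many Fixed Points

Apply the construction to $n$ disjoint pairs of vertices that negate each other. Select one vertex from each pair. In the Brouwer map of Appendix B, replace $Q(U_v,\text{on})$ at each selected vertex by
$$\max\{Q(U_v,\text{on}),\ Q(U_v,\text{off})+4\},$$
in the units of Appendix E. At the other vertices, do the same with *on* and *off* exchanged. The map remains continuous and preserves a slightly larger box. Its fixed point is a zero of $G_\eta$ for rewards that may have been raised at the states $U_v$.

Lemma 1 still applies. By (14) for the raised rewards, $x_v\ge0.95$ at selected vertices and $x_v\le0.05$ at the others. Estimate (13) uses only the flow equations and the single-action states, so it holds for the advantages under the original rewards. It gives $\Delta_v\ge40$ at selected vertices and $\Delta_v\le-40$ at the others. Hence no reward was raised, and we have a true fixed point.

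The $2^n$ selections give different policies, and $|\mathcal S|=O(n)$. This proves (b). ∎
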